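# FISHER INFORMATION DETERMINES THE ASYMPTOTIC MINIMAX ERROR OF CONVEX AND HÖLDER MINIMIZATION UNDER AN UNKNOWN ERROR LAW

Claude

*Autonomous unpublished manuscript*

## Summary

A function of $d$ variables with values in $[0,1]$ is observed at $n$ sequentially chosen points. The errors are additive, independent, and have a common law $G$. We treat three problems in every fixed dimension: minimizing a convex function, minimizing a Hölder function of exponent at most one, and locating the minimum of a smooth strongly convex function. In each, the minimax risk over all procedures that know $G$, multiplied by a suitable power $n^\alpha$, converges to $c\,I(G)^{-\alpha}$. Here $I(G)$ is the Fisher information, and the limit is zero if $I(G)=\infty$. One sequence of procedures attains the limit for every $G$, with no condition on moments, symmetry or density. The constant $c$ does not depend on $G$. It is characterized by a problem with normal errors, but is not evaluated.

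## 1. Introduction

An experimenter who searches for the minimum of a function $f$ seldom knows how the errors of measurement are distributed. We ask how much accuracy this ignorance costs.

More precisely, let the observations be

$$Y_i=f(X_i)+e_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $X_i$ may depend on the past and the $e_i$ are independent with law $G$. Abdelhamid [1] found the best transformation of the differences used in the Kiefer–Wolfowitz recursion [15] when their error density is known. Following Fabian's work on root finding [10], Obremski [19] matched that recursion without knowing the density. He assumed it to be symmetric, unimodal and continuously differentiable, with mean zero and finite information. His theorem compares two recursions. It leaves open whether some other procedure could make better use of a known density.

For a location parameter, the corresponding question was raised by Stein [22] and answered by Beran [6] and Stone [23], among others. There the bound to be attained is classical. For a minimum, most of the theory concerns rates.

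* For smooth functions with a nondegenerate minimum, the rates are due to Fabian [9], Chen [8], and Polyak and Tsybakov [21].
* For convex functions and light-tailed errors, Agarwal et al. [3] and the later methods surveyed by Lattimore [17] give error $n^{-1/2}$ up to logarithms. Carpentier et al. [7] treat the sharp rate in one dimension.
* For Hölder functions of exponent $\beta\le1$, the rate $n^{-\beta/(2\beta+d)}$ is obtained by combining a grid, as in Kleinberg [16], with the policy of Audibert and Bubeck [4]. Zhao [25] finds an exact constant in a different problem, certified Lipschitz optimization with normal errors and vanishing error probability.

Normal approximations to the whole experiment are also known. Grama and Nussbaum [11] treat fixed designs on an interval, with smoothness above $1/2$ and a known regular error law. Adusumilli [2] and Hirano and Porter [12] treat sequential sampling from a fixed finite number of populations.

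The purpose of this paper is to settle the comparison with all procedures. Let $M_n(G)$ be the minimax risk when $G$ is known, in any of the three problems of Assumption 2.2. Theorem 4.1 states that

$$\lim_{n\to\infty}n^\alpha M_n(G)=c\,I(G)^{-\alpha}\qquad\text{for every law }G, \tag{1.2}$$

and that procedures which do not use $G$ attain the same limit. For example, standard Cauchy errors are asymptotically exactly as harmful as normal errors of variance 2. In the convex problem $\alpha=1/2$, no logarithm appears in any dimension, and $c$ depends on $d$ alone, not even on the shape of the domain.

Section 2 constructs preliminary procedures with the right rates. Section 3 reduces each problem to one with normal errors. The Hölder problem needs a separate idea, because the minimum may hide in any of a growing number of cells, while finite information gives no rate for a normal approximation. We arrange that the approximation is only ever applied to one cell at a time. Section 4 states the main result and assembles the procedure.

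## 2. Convergence rates of preliminary procedures

### 2.1. Basic notation

A *procedure* chooses the $X_i$ sequentially, with randomization allowed, and reports a point $\hat x$. The closed unit ball of $\mathbb R^d$ is $B$. We write $|D^jf|$ for the norm of the $j$th derivative as a multilinear form, and $\theta$ for a point of minimum of $f$.

If $G$ has an absolutely continuous density $g$, put $I(G)=\int g'^2/g$. Otherwise put $I(G)=\infty$. Always $I(G)>0$, and by Huber [13],

$$I(G)=\sup\Big\{\Big(\int\psi'\,dG\Big)^2\Big/\int\psi^2dG:\ \psi\in C_c^1,\ \int\psi^2dG>0\Big\}. \tag{2.1.1}$$

We use John's theorem [14]: the smallest ellipsoid containing a convex body lies inside the body after being shrunk about its center by the factor $1/d$.

### 2.2. Assumption

The function $f:D\to[0,1]$ ranges over one of the following classes, with the stated loss $\ell$ and exponent $\alpha$.

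**(C)** $D\subset\mathbb R^d$ is compact and convex with nonempty interior, and $f$ is continuous and convex. Here $\ell(f,x)=f(x)-\min f$ and $\alpha=1/2$.

**(H)** $D=[0,1]^d$ and $|f(x)-f(y)|\le|x-y|^\beta$, where $0<\beta\le1$. Here $\ell(f,x)=f(x)-\min f$ and $\alpha=\beta/(2\beta+d)$.

**(S)** $D=B$, $f\in C^k$ for an integer $k\ge3$, $|D^kf|\le L$ with $L>0$, and $|\theta|\le1/2$. The eigenvalues of $D^2f$ lie in $[\mu_1,\mu_2]$, where $0<\mu_1<\mu_2\le1$. Here $\ell(f,x)=|\nabla f(x)|^2$ and $\alpha=(k-1)/k$.

The class is known. We put
$$M_n(G)=\inf\sup_f\mathrm E\,\ell(f,\hat x),$$
where the infimum is over all procedures with at most $n$ observations, including those that depend on $G$. When $d=1$, the loss in (S) is asymptotic near $\theta$ to $f''(\theta)^2(x-\theta)^2$. It thus corresponds to the second moment criterion of [1] and [19].

### 2.3. Remark

Fix $\psi_1,\psi_2,\ldots\in C_c^\infty(\mathbb R)$, dense in $C_c^1$ for the norm $\sup|\psi|+\sup|\psi'|$. With $e\sim G$, define

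$$J_p(G)=\min_{0\le t\le1}\ \max_{j\le p}\ \frac{(\mathrm E\,\psi_j'(t+e))^2}{\operatorname{Var}\psi_j(t+e)+1/p}.$$

The maximum is continuous in $t$ and increases with $p$. By (2.1.1) its limit is at least $I(G)$. Compactness of $[0,1]$ therefore gives

$$\lim_p J_p(G)\ge I(G). \tag{2.3.1}$$

Let $\mathcal G_p$ consist of the laws with $G([-p,p])\ge1/2$ and $J_p(G)\ge1/p$. Every law belongs to $\mathcal G_p$ for all large $p$.

In all upper bounds before Section 4, $p$ is fixed. Procedures may depend on $p$ but not on $G$. All estimates, including $o(1)$, $o_P$ and $O_P$, are uniform in $f$ and in $G\in\mathcal G_p$. The letter $C$ denotes constants depending only on $p$ and the class.

### 2.4. Lemma

(i) *From $r$ observations at each of $x$ and $x'$ one can estimate $f(x)-f(x')$ with an error $\xi$ satisfying $P(|\xi|>t)\le2\exp(-rt^2/C)$ for all $t>0$.*

(ii) *With $N$ observations one can select one of $K$ given points so that its expected value of $f$ exceeds the least of their values by at most $C\sqrt{K/N}$.*

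PROOF. Let $\Phi$ be the logistic distribution function and $\lambda(u)=\mathrm E\,\Phi(u+e)$. Since $G([-p,p])\ge1/2$, we have $\lambda'\ge1/C$ on $[-2,2]$.

For (i), put $W(u)=r^{-1}\sum_i[\Phi(Y_i-u)-\Phi(Y_i')]$, and let the estimate minimize $|W|$ on $[-1,1]$. The function $W$ is strictly decreasing. If the estimate exceeds the true difference $\Delta$ by more than $t$, then $W(\Delta+t)>0$, whereas $\mathrm EW(\Delta+t)\le-t/C$. Hoeffding's inequality bounds this probability, and the other tail is symmetric.

For (ii), the policy of [4] has expected cumulative regret at most $49\sqrt{KN}$ in $N$ rounds, for any $K$ reward laws on $[0,1]$. Apply it to $1-\Phi(Y_i)$ and report the point used in a uniformly chosen round. ∎

For convex $f$, let $\Lambda(t)=\{x\in D:f(x)\le\min f+t\}$. Ellipsoidal localization is a familiar device [18], [3]. The version below follows the level sets within a fixed volume ratio, so that no loss accumulates between stages.

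### 2.5. Theorem

*In case* (C), *let $l\ge1$ be an integer and $u\ge1$. With at most $Cu4^l$ observations one can find a point $z$ and an ellipsoid $\mathcal E$ such that, with probability at least $1-Ce^{-u}$,*

$$z\in\Lambda(t)\subset\mathcal E,\qquad \operatorname{vol}\mathcal E\le(6d)^d\operatorname{vol}\Lambda(t) \tag{2.5.1}$$

*for $t=2^{-l}$. Moreover $\|f(z)-\min f\|_{L^q}\le C_q2^{-l}$ for every $q<\infty$.*

PROOF. For $0<a\le1$, convexity gives $\Lambda(at)\supset\theta+a(\Lambda(t)-\theta)$. Hence

$$\operatorname{vol}\Lambda(at)\ge a^d\operatorname{vol}\Lambda(t). \tag{2.5.2}$$

The volume of a convex subset of $B$ is at most its inradius times the surface area of $B$. So if (2.5.1) holds, then in coordinates where $\mathcal E=B$ the set $\Lambda(at)$ contains a ball whose radius depends only on $a$ and $d$. Call this radius $\rho$ when $a=1/8$.

Any $z_0\in D$ and the smallest ellipsoid $\mathcal E_0\supset D$ satisfy (2.5.1) with $t=1$. At stage $j=0,\ldots,l-1$, put $t=2^{-j}$ and take coordinates in which $\mathcal E_j=B$. The test points are $z_j$ and those points of a fixed $\rho/4$-net of $B$ that lie in $D$. Estimate $f(x)-f(z_j)$ at each of them by 2.4(i), with $r=\lceil Cu4^j2^{l-j}\rceil$. The total number of observations is as asserted, and the largest error $\xi_j$ satisfies

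$$P(\xi_j>t/16)\le C\exp(-u2^{l-j}),\qquad\|\xi_j\|_{L^q}\le C_q2^{-j}. \tag{2.5.3}$$

Let $z_{j+1}$ be a test point with the least estimate. Let $S$ be the convex hull of the test points whose estimates exceed the least by at most $5t/8$. Let $\mathcal E_{j+1}$ be the smallest ellipsoid containing $S$, dilated about its center by the factor 3. If $S$ has no interior, keep $\mathcal E_j$.

Suppose that (2.5.1) holds at stage $j$ and that $\xi_j\le t/16$. Some test point lies in $\Lambda(t/8)$. It follows that $z_{j+1}\in\Lambda(t/2)$, that $S\subset\Lambda(t)$, and that $S$ contains all test points in $\Lambda(t/2)$.

Choose $w$ with $w+\rho B\subset\Lambda(t/2)$. If $x\in\Lambda(t/2)$ and $y=(x+w)/2$, then $y+(\rho/2)B\subset\Lambda(t/2)$. Each closed half of this ball contains a net point, so $y\in S$ by separation. In particular $w\in S$, and thus $x=2y-w\in\mathcal E_{j+1}$. Also

$$\operatorname{vol}\mathcal E_{j+1}\le(3d)^d\operatorname{vol}\Lambda(t)\le(6d)^d\operatorname{vol}\Lambda(t/2).$$

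This is (2.5.1) at stage $j+1$. Summing (2.5.3) proves the first assertion.

In all cases $f(z_{j+1})\le f(z_j)+2\xi_j$. If $j$ is the first stage with $\xi_j>2^{-j}/16$, then $f(z_l)-\min f\le2^{-j}+2\sum_{i\ge j}\xi_i$. By the Schwarz inequality, the $L^q$ norm in question is at most

$$2^{-l}+C_q\sum_{j<l}2^{-j}\exp\big(-2^{l-j}/(2q)\big)\le C_q'2^{-l}.\qquad∎$$

### 2.6. Lemma

*Fix $\varepsilon>0$. In each of the three cases, for large $n$ one can find with $\varepsilon n$ observations a point $z$ such that $n^\alpha\ell(f,z)$ is bounded in $L^2$.*

PROOF. Case (C) follows from 2.5.

In case (H), apply 2.4(ii) to a grid of mesh $n^{-1/(2\beta+d)}$. The expected loss is $O(n^{-\alpha})$. By Markov's inequality, the least normalized loss in three independent runs has tail $O(t^{-3})$. Choose among the three points by 2.4(i). This adds an error of order $n^{-1/2}$ in $L^2$.

In case (S), let $z_0$ be the point given by 2.5, projected on $B/2$. Strong convexity gives $|z_0-\theta|=O(n^{-1/4})$ in every $L^q$. Let $h$ have exact order $n^{-1/(2k)}$.

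Fix a finite subset of $B$ on which interpolation by polynomials of degree below $k$ is uniquely solvable. At each of its points $y$, estimate $f(z_0+hy)-f(z_0)$ from a number of observations proportional to $n$. Let $P(hy)$ be the polynomial interpolating the estimates, and put

$$F_0(y)=\frac{f(z_0+hy)-f(z_0)-P(hy)}{Lh^k}. \tag{2.6.1}$$

Then $|D^kF_0|\le1$, and the values of $F_0$ at the nodes are bounded in every $L^q$. By Taylor's formula, so are the derivatives $D^jF_0(0)$ for $j<k$.

Let $H$ be $D^2P(0)$ with its eigenvalues clipped to $[\mu_1,\mu_2]$. Then $H-D^2f(z_0)=O(h^{k-2})$ in every $L^q$. For $v\in\mathbb R^d$ define the Newton step

$$x(v)=z_0-H^{-1}\big(\nabla P(0)+Lh^{k-1}v\big).$$

The bounds on $f$ and $D^kf$ give a uniform bound on $D^3f$. Hence $\nabla f(z_0)=D^2f(z_0)(z_0-\theta)+O(|z_0-\theta|^2)$, and in every $L^q$,

$$x(v)-\theta=Lh^{k-1}H^{-1}(\nabla F_0(0)-v)+O(n^{-1/2}+n^{-1/4}h^{k-2}). \tag{2.6.2}$$

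The remainder does not involve $v$, and is $o(h^{k-1})$ because $k\ge3$. Take $z$ to be the projection of $x(0)$ on $B$. ∎

Theorem 3 of the preprint [20] states a sequential lower bound for Hölder classes with an extra logarithmic factor. For minimization of $f$ itself with $\beta\le1$, that statement is incompatible with the consequence of [4] just derived.

## 3. Reduction to normal errors

### 3.1. The normal problems

A *normal observation* of $F(y)$ with precision $\tau$ has law $N(F(y),1/\tau)$. A *normal procedure* makes a bounded number of such observations, choosing the pairs $(y,\tau)$ sequentially from a finite list. It may randomize and may stop early. Its *cost* is the sum of the precisions used.

We shall often use the following fact. If $a,a'$ are known and $|a|\le1$, a normal observation of $F(y)$ yields one of $aF(y)+a'$ with the same precision, by adding independent noise.

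For large $R$ we define a class $\mathcal U_R$ and a number $\gamma(R)$.

**(C)** $\mathcal U_R$ consists of the convex $R$-Lipschitz functions on $dB$ with $|F|\le R$. Reporting $y$ incurs the loss $F(y)-\min F$. The number $\gamma(R)$ is the minimax risk over normal procedures of cost at most 1.

**(S)** $\mathcal U_R$ consists of the $F\in C^k(\mathbb R^d)$ that vanish outside $RB$ and have $|D^kF|\le1$. Reporting $v$ incurs the loss $|v-\nabla F(0)|^2$. Again $\gamma(R)$ is the minimax risk at cost at most 1. Reports may be restricted to a bounded set.

**(H)** Put $s=R^{2/\beta}$ and $Q=[0,s]^d$. The class $\mathcal U_R$ consists of the functions on $Q$ with $|F|\le R$ and $\beta$-Hölder constant at most 1. Reporting $y$ incurs the loss

$$\min(F(y),0)-\min(\min F,0). \tag{3.1.1}$$

For a probability measure $\nu$ on the nonnegative members of $\mathcal U_R$, call a normal procedure *$\nu$-feasible* if its cost never exceeds $Rs^d$ and its mean cost under $F\sim\nu$ is at most $s^d$. Put

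$$\gamma(R)=\sup_\nu\ \inf_{\nu\text{-feasible}}\ \sup_{F\in\mathcal U_R}\mathrm E(\text{loss}).$$

Here $Q$ represents one cell of the domain, $\nu$ describes the typical cells, and zero is a level already reached elsewhere.

The constant in (1.2) is

$$c=\liminf_{R\to\infty}\gamma(R)\ \text{ in (C) and (H)},\qquad c=L^{2/k}\liminf_{R\to\infty}\gamma(R)\ \text{ in (S)}. \tag{3.1.2}$$

In (C) and (S), $\gamma$ is nondecreasing.

We have $c>0$. In (C) and (S), compare $F$ and $-F$, where $F$ is a nonzero linear function or has $\nabla F(0)\ne0$, respectively. At cost 1 the two laws have bounded Kullback–Leibler divergence, and no report is good for both.

In (H), let $\nu$ be concentrated at 0. The cube $Q$ contains at least a constant times $s^d$ disjoint unit balls. Under $F=0$, one of them, centered at $y_0$ say, receives bounded expected precision and contains the report with probability at most $1/2$. The divergence from $F=0$ to $F=-(1-|y-y_0|^\beta)_+$ is then bounded independently of $R$. Under the latter function, the loss is therefore 1 with probability bounded away from zero.

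The next two lemmas are forms of the standard arguments of local asymptotic normality and of adaptive estimation of a score.

### 3.2. Lemma

*Let $I=I(G)<\infty$, let $\mathcal U$ be a uniformly bounded equicontinuous family on a compact subset of $\mathbb R^d$, and let $\eta>0$. For all large $m$, every procedure that takes a random number $N\le m$ of observations $U(x)/\sqrt m+e$ can be imitated by a normal procedure for $U$. For each $U\in\mathcal U$, the joint law of $N$ and the report changes by at most $\eta$ in total variation. The cost is at most $IN/m+\eta$.*

PROOF. Since $\sqrt g$ has a derivative of squared $L^2$ norm $I/4$,

$$\int\big(\sqrt{g(y-a)}-\sqrt{g(y-a')}\big)^2dy\le I(a-a')^2/4.$$

Move each requested point to a point of a finite set $X_0$, chosen so that every $U$ changes by at most $\delta$. Multiplying the lower bounds for the conditional Hellinger affinities shows that the law of the run changes by at most $\sqrt I\,\delta/2$ in total variation.

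At each point of $X_0$, draw observations in blocks of size $r=\lceil\zeta m\rceil$, opening a new block when the previous one is used up. At most $N/r+|X_0|$ blocks are opened. This number is bounded as $m\to\infty$.

For an unshifted block, $S_r=(rI)^{-1/2}\sum(-g'/g)(e_i)$ is asymptotically standard normal. Couple the block with a standard normal $Z$ so that $S_r-Z\to0$ in probability. Translation of $\sqrt g$ is differentiable in $L^2$. Hence, by [24, Theorem 7.2], the likelihood ratio for the shift $t/\sqrt{rI}$ differs from $\exp(tZ-t^2/2)$ by $o_P(1)$, uniformly for bounded $t$. By Scheffé's argument the difference tends to zero in $L^1$.

Consequently the conditional law of the block given $Z$, applied to a variable with law $N(t,1)$, produces the shifted block up to $o(1)$ in total variation. For $t=\sqrt{rI/m}\,U(x)$, this requires one normal observation of precision $rI/m$. The total cost is at most $IN/m+|X_0|rI/m$. Choose $\delta$ and then $\zeta$ small. ∎

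### 3.3. Lemma

*A calibration sample of $N$ observations at a point $z$ determines a number $J\le C$ and an unobserved random variable $b$ with*

$$J\ge J_p(G)-O_P(N^{-1/2}),\qquad b=O_P(N^{-1/2}),$$

*and the following property. Fix $\tau,A'>0$ and let $m\to\infty$ with $m=O(N)$. From $\lceil\tau m\rceil$ further variables $f(z)+\Delta+e_i$ one can compute a statistic whose conditional law, given the calibration, is within $o_P(1)$ in total variation of*

$$N\big(\sqrt{mJ}\,\Delta+\sqrt m\,b,\ 1/\tau\big),$$

*uniformly over $\sqrt m|\Delta|\le A'$.*

PROOF. For $j\le p$, estimate $\mathrm E\psi_j(Y)$, $\mathrm E\psi_j'(Y)$ and $\operatorname{Var}\psi_j(Y)+1/p$ by their sample versions. The largest error $\xi$ is $O_P(N^{-1/2})$. Choose the function $\psi=\psi_j$ whose three estimates $\hat\mu,\hat a,\hat v$ maximize $J=\hat a^2/\hat v$, and change its sign if necessary so that $\hat a\ge0$. Put $b=(\mu-\hat\mu)/\sqrt{\hat v}$, where $\mu$ is the true mean for this $\psi$. As $\hat v\ge1/p$, the assertions about $J$ and $b$ follow.

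With $r=\lceil\tau m\rceil$ and an independent standard normal $Z$, form

$$T=(r\hat v)^{-1/2}\sum_{i\le r}\big(\psi(f(z)+\Delta+e_i)-\hat\mu\big)+(p\hat v)^{-1/2}Z.$$

Averaging over $Z$ turns the indicator of any Borel set into a function with third derivative at most $C$. Lindeberg's replacement argument therefore shows that $T$ is within $Cr^{-1/2}$ in total variation of the normal law with the same mean and variance. The mean is $\sqrt r(\sqrt J\Delta+b)+O(\xi+r^{-1/2})$, and the variance is $1+O(\xi+r^{-1/2})$. Use $T/\sqrt\tau$. ∎

The following lemma lets a convex problem on one domain be posed on another.

### 3.4. Lemma

*Let $E$ be a convex body with $B\subset E\subset dB$, and let $A'>0$ and $0<\delta<1/4$. There are a function $\chi:\mathbb R^d\to[0,1]$ vanishing off $E$, a function $w$, and a map $\pi:\mathbb R^d\to E$ with the following property. For every continuous convex $F:E\to[-A',A']$, the function $\tilde F=\chi F+w$ is convex on $\mathbb R^d$, and*

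$$F(\pi y)-\min_EF\le\tilde F(y)-\min_E\tilde F+8\delta A'. \tag{3.4.1}$$

*On any ball $\rho B$, the supremum of $|\tilde F|$ and its Lipschitz constant are bounded in terms of $A',\delta,d,\rho$ only.*

PROOF. Let $\|\cdot\|$ be the gauge of $E$. Choose a smooth $\chi$ equal to 1 on $(1-2\delta)E$ and to 0 off $(1-\delta)E$, with two derivatives bounded in terms of $\delta$ and $d$. The subgradients of $F$ on $(1-\delta)E$ have norm at most $2A'/\delta$. By the product rule, the distributional Hessian of $\chi F$ is at least $-C_1$ times the identity, where $C_1=C_1(A',\delta,d)$. Put

$$w(y)=a\big(\|y\|-1+3\delta+\delta|y|^2/d^2\big)_+,$$

with $a$ so large that $2a\delta/d^2\ge C_1$ and $a\delta\ge2A'$. Then $\tilde F$ is locally convex on $\{\|y\|<1-2\delta\}$ and on $\{\|y\|>1-3\delta\}$. It is therefore convex, and the stated bounds are immediate.

Let $\pi y=y$ if $\|y\|\le1-2\delta$, and $\pi y=0$ otherwise. In the second case $\tilde F(y)\ge A'$, so in both cases $F(\pi y)\le\tilde F(y)$. Finally, $\tilde F=F$ on $(1-4\delta)E$, and convexity gives $F((1-4\delta)y)\le F(y)+8\delta A'$ for $y\in E$. ∎

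### 3.5. Theorem

*If $I=I(G)<\infty$, then $\liminf_n(nI)^\alpha M_n(G)\ge c$ in each of the three cases.*

PROOF. Take procedures with maximal risk at most $M_n(G)+1/n$, and fix $0<\varepsilon<1$.

*Case* (C). After an affine change of variables, $D\supset dB$. Apply 3.4 with $E=dB$ to $F\in\mathcal U_R$. For large $n$, the function

$$f=\tfrac12+(1-\varepsilon)\tilde F/\sqrt{nI}$$

belongs to the class. By 3.2, with $\eta$ small, the procedure can be imitated using normal observations of $\tilde F$, and hence of $F$, at cost at most 1. Report $\pi\hat x$. Then (3.4.1) gives

$$\gamma(R)\le(1-\varepsilon)^{-1}\liminf_n\sqrt{nI}\,M_n(G)+8\delta R+2R\eta.$$

Let $\eta,\delta,\varepsilon\to0$ and then $R\to\infty$.

*Case* (S). Put $\mu=(\mu_1+\mu_2)/2$ and define $h$ by $Lh^k=(1-\varepsilon)/\sqrt{nI}$. For $F\in\mathcal U_R$ and large $n$, the function

$$f(x)=\tfrac14+\tfrac\mu2|x|^2+Lh^kF(x/h)$$

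belongs to the class, since its Hessian differs from $\mu$ times the identity by $O(h^{k-2})$.

Let $a$ bound $|\nabla F|$ over $\mathcal U_R$. Put $v=-\mu\hat x/(Lh^{k-1})$, and let $\hat v$ be its projection on $aB$. We have

$$|\nabla f(\hat x)|=Lh^{k-1}|v-\nabla F(\hat x/h)|.$$

If $|v|\le3a$, then $\hat x/h=O(h^{k-2})$. Otherwise $|v-\nabla F(\hat x/h)|\ge2a\ge|\hat v-\nabla F(0)|$. In either case,

$$|\hat v-\nabla F(0)|^2\le(Lh^{k-1})^{-2}\ell(f,\hat x)+o(1).$$

Lemma 3.2 imitates $\hat v$ at cost at most 1. Since $(Lh^{k-1})^2=(1-\varepsilon)^{2\alpha}L^{2/k}(nI)^{-\alpha}$, the assertion follows.

*Case* (H). We hide one real cell among simulated ones. This device is borrowed from direct sum arguments in information complexity [5].

Fix a large $R$ and a measure $\nu$. Surround $Q$ by the concentric cube of side $s'=s+2R^{3/(2\beta)}$. With $\Pi$ the projection on $Q$, extend $F\in\mathcal U_R$ to this cube by

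$$F^*(y)=\big(1-R^{-3/2}\operatorname{dist}(y,Q)^\beta\big)_+F(\Pi y).$$

Its Hölder constant is at most $\kappa=1+R^{-1/2}$. Also $|F^*(y)|$ is at most $R^{-1/2}$ times the $\beta$th power of the distance from $y$ to the boundary of the larger cube. Such functions can therefore be placed side by side without exceeding the constant $\kappa$.

Choose $h$ so that $1/(s'h)$ is an integer and $nIh^{2\beta+d}\to1-\varepsilon$. Divide $D$ into $K=(s'h)^{-d}$ cells. Given $F_1,\ldots,F_K$, let $f=\frac12+h^\beta F_i^*/\kappa$ on the $i$th cell, in coordinates scaled by $h$. For large $n$ this $f$ belongs to the class.

To treat an unknown $F\in\mathcal U_R$, put it in a uniformly chosen cell and fill the other cells independently from $\nu$. Run the given procedure, generating the observations in the other cells directly from $G$. If $\hat x$ falls in the real cell, report its projection on $Q$, and otherwise report any point. The other $F_i$ are nonnegative, so the loss (3.1.1) is at most $\kappa h^{-\beta}\ell(f,\hat x)$.

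Let $N$ count the observations in the real cell. When $F\sim\nu$, the index of this cell is independent of the run. Thus $\mathrm EN=n/K$. Interrupt the run if $N$ would exceed $m=\lfloor Rn/(2K)\rfloor$. Under $\nu$ this has probability at most $2/R$.

Since $mh^{2\beta}$ converges, Lemma 3.2 applies to the interrupted run. Up to arbitrarily small errors in law and cost, it gives a normal procedure for $F$ with cost $NIh^{2\beta}/\kappa^2$. Now

$$(n/K)Ih^{2\beta}\to(1-\varepsilon)s'^d,$$

and $s'/s\to1$ as $R\to\infty$. For large $R$, the mean cost under $\nu$ is therefore at most $(1-\varepsilon/2)s^d$, and the cost never exceeds $Rs^d/2$.

After an interruption, spread precision $\sqrt R\,s^d$ evenly over a grid of mesh $R^{-1/(4d)}$ in $Q$, and report the point with the least observation. The expected loss of this step is at most

$$\omega(R)=C\big(R^{-1/8}\sqrt{\log R}+R^{-\beta/(4d)}\big).$$

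It adds at most $3R^{-1/2}s^d$ to the mean cost under $\nu$. The whole procedure is thus $\nu$-feasible once $R$ exceeds a bound independent of $\nu$. It follows that

$$\gamma(R)\le\kappa(1-\varepsilon)^{-\alpha}\liminf_n(nI)^\alpha M_n(G)+\omega(R).$$

Let $R\to\infty$ and then $\varepsilon\to0$. ∎

Applying 3.5 and 2.6 to a normal law shows that $c<\infty$.

### 3.6. Theorem

*Fix $p$, $A>0$ and $\varepsilon>0$. In each of the three cases there are procedures with at most $(1+\varepsilon)n$ observations such that, for all large $n$, all $f$ and all $G\in\mathcal G_p$,*

$$\mathrm E\min\big(n^\alpha\ell(f,\hat x),A\big)\le c\,J_p(G)^{-\alpha}+\varepsilon.$$

PROOF. It suffices to obtain $O(\varepsilon)$ in place of $\varepsilon$, with constants depending on $p$, $A$ and the class. Constants $A_1,A_2,\ldots$ may also depend on $\varepsilon$.

If a step is undefined, or would exceed the allowance of observations, the procedure reports an arbitrary point. Because the loss is truncated, events of probability $O(\varepsilon)$ may be discarded. In particular, each calibration below uses $\lfloor\varepsilon n\rfloor$ observations, and we may assume $1/(2p)\le J\le C$.

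*Case* (C). Apply 2.5 with $\varepsilon n$ observations and failure probability at most $\varepsilon$. This gives (2.5.1) with $1\le t\sqrt n\le A_1$. By (2.5.2), in coordinates where $\mathcal E=B$, the set $\Lambda(\varepsilon/\sqrt n)$ contains a ball of a radius $\rho'$ independent of $n$.

With another $\varepsilon n$ observations, estimate $f-f(z)$ at those points of a $\rho'/4$-net of $B$ that lie in $D$. With probability at least $1-\varepsilon$, all errors are at most $A_2/\sqrt n$. Let $E$ be the convex hull of the points whose estimates are at most $(A_2+1)/\sqrt n$. Then $E$ contains every net point in $\Lambda(\varepsilon/\sqrt n)$, so it has interior points. Moreover

$$\min_Ef\le\min f+\varepsilon/\sqrt n,\qquad -A_1\le\sqrt n\,(f-f(z))\le2A_2+1\ \text{ on }E.$$

Calibrate at $z$. With probability at least $1-\varepsilon$, the convex function

$$F=\sqrt{nJ}\,(f-f(z))+\sqrt n\,b$$

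satisfies $|F|\le A_3$ on $E$. Choose coordinates with $B\subset E\subset dB$, and apply 3.4 with $\delta=\varepsilon/A_3$. Then $\tilde F\in\mathcal U_R$ for a fixed $R$.

Take a normal procedure of cost at most 1 and maximal risk at most $\gamma(R)+\varepsilon\le c+\varepsilon$. By 3.3 with $m=n$, it can be run on $\tilde F$ with $n+O(1)$ observations, up to $o_P(1)$ in total variation. If it reports $y$, put $\hat x=\pi y$. By (3.4.1), $\sqrt{nJ}\,\ell(f,\hat x)$ exceeds its loss by at most $8\varepsilon+\sqrt J\varepsilon$. The assertion follows from $J\ge J_p(G)-o_P(1)$.

*Case* (S). Find $z_0$ as in 2.6 and calibrate there. Define $h$ by $Lh^k=(nJ)^{-1/2}$ and construct $F_0$ as in (2.6.1). Put $F_1=F_0+\sqrt n\,b$. With probability at least $1-\varepsilon$,

$$|D^jF_1(y)|\le A_1(1+|y|)^{k-j},\qquad j<k,\quad|y|\le1/(2h).$$

Let $\chi(y)=\chi_0(\log|y|/\log R)$, where $\chi_0$ is smooth and decreases from 1 to 0 on $[1/3,2/3]$. Then $|D^i\chi(y)|\le C|y|^{-i}/\log R$ for $1\le i\le k$. Leibniz's rule gives $|D^k(\chi F_1)|\le1+CA_1/\log R$. Thus $\chi F_1/(1+\varepsilon)\in\mathcal U_R$ for a large fixed $R$.

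Subtract the known $P$ from the observations and apply 3.3 with $m=n$. We can then run on this function a normal procedure of cost at most 1 and risk at most $\gamma(R)+\varepsilon$. Let $v$ be $1+\varepsilon$ times its report, and let $\hat x$ be the projection of $x(v)$ on $B$. Since $H-D^2f(\theta)=o_P(1)$, formula (2.6.2) gives

$$\ell(f,\hat x)=L^{2/k}(nJ)^{-\alpha}\big(|v-\nabla F_0(0)|^2+o_P(1)\big).$$

This proves the assertion.

*Case* (H). The construction has five steps.

(i) *The cells.* Find $z$ by 2.6, so that $\ell(f,z)\le A_1n^{-\alpha}$ with probability at least $1-\varepsilon$. Calibrate at $z$. Choose $R$ with $\gamma(R)\le c+\varepsilon$, large enough in terms of $p,\varepsilon,A_1$ for the inequalities below.

Let $h$ be the largest number not exceeding $(nJ)^{-1/(2\beta+d)}$ for which $1/(sh)$ is an integer. Divide $D$ into $K=(sh)^{-d}$ cells, each identified with $Q$, and put $m=1/(Jh^{2\beta})$. Then $K\to\infty$, $m\to\infty$, $Ks^dm\sim n$ and $\sqrt m\,b=o_P(1)$.

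(ii) *The level.* Choose $\lceil\log n\rceil$ cells independently at random. Let $v\le0$ be the minimum of $h^{-\beta}(f-f(z))$ over these cells and the point $z$. Apply 2.4(i) on a fixed fine net in each of them, with $r=\lceil m\log n\rceil$. This takes $o(n)$ observations. With probability tending to one, it gives a number $t\in[v-\varepsilon/2,v]$ and a point $z'$ whose scaled value is at most $v+\varepsilon/2$. Put

$$F=h^{-\beta}(f-f(z))-t.$$

Then $F(z')\le\varepsilon$, $F\ge-R$ everywhere, and $|t|\le R$. A cell on which $F$ is somewhere negative has a lower minimum than every sampled cell. The proportion of such cells is therefore $o_P(1)$.

(iii) *Preparing a cell.* Estimate $F$ on a 1-net of $Q$ by 2.4(i), with $r=\lceil Cm(\log R)/R\rceil$. With probability at least $1-R^{-2}$, all errors are at most $\sqrt R$. Doing this in every cell takes at most $\varepsilon n$ observations. Let $\hat F(y)$ be the minimum, over net points $x$, of the estimate at $x$ plus $|x-y|^\beta$. Then $\hat F$ has Hölder constant at most 1, and on the event just described $|\hat F-F|\le2\sqrt R$.

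Let $\phi(u)=R\phi_0(u/R)$, where $\phi_0$ is smooth, concave, equal to $u$ for $u\le1/4$ and to $1/2$ for $u\ge1$. Define

$$F^\#=\phi(\hat F)+\phi'(\hat F)(F-\hat F).$$

This truncates $F$ while remaining affine in $F$. In the strip $|F-\hat F|\le2\sqrt R$, the derivative of the right side with respect to $F$ lies in $[0,1]$. Its derivative with respect to $\hat F$ is at most $CR^{-1/2}$ in absolute value. Thus $F^\#$ has Hölder constant at most $\kappa=1+CR^{-1/2}$.

Concavity gives $F^\#\ge\phi(F)\ge-R$, and also $F^\#\le R/2+2\sqrt R\le R$. Where $F\le0$ we have $\hat F\le R/4$, so $F^\#=F$ there. Hence

$$F^\#/\kappa\in\mathcal U_R,\qquad\min(F^\#,0)=\min(F,0). \tag{3.6.1}$$

The value of $F^\#$ is known wherever $\hat F\ge R$, and elsewhere $|F|\le2R$. By 3.3, any fixed normal procedure can therefore be run on $F^\#/\kappa$. The error in total variation is $o_P(1)$, uniformly over cells. The number of observations is $m$ times the cost, plus $O(1)$.

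(iv) *Choosing a normal procedure.* For each $\nu$, choose a $\nu$-feasible procedure with maximal risk at most $\gamma(R)+\varepsilon$. Its expected cost is continuous in the function observed. The measures $\nu$ form a weakly compact set. So there is a finite list of these procedures such that, for every $\nu$, some member has mean cost below $(1+\varepsilon)s^d$.

Condition on steps (i) and (ii), and prepare a uniformly chosen cell. Except with probability $R^{-2}+o_P(1)$, the function $F^\#/\kappa$ is a nonnegative member of $\mathcal U_R$. Let $\nu$ be its law, with the exceptional mass moved to the zero function. Costs never exceed $Rs^d$, so some member of the list has actual mean cost at most

$$(1+\varepsilon)s^d+Rs^d\big(R^{-2}+o_P(1)\big).$$

Try each member on $\lceil\sqrt K\rceil$ independently chosen cells, which takes $o(n)$ observations. Keep the member with the least average cost. Now prepare every cell afresh and run this member on it. The runs are conditionally independent and have bounded costs. By Chebyshev's inequality, they use $(1+O(\varepsilon))n$ observations with probability tending to one.

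(v) *The final choice.* The candidates are $z'$ and the $K$ reports. Consider the cell containing $\theta$, and let $y$ be its report. If its preparation succeeds, (3.6.1) shows that

$$\min\big(F(y),F(z')\big)-\min F$$

is at most $\varepsilon$ plus $\kappa$ times the loss (3.1.1) for $F^\#/\kappa$. Apart from discarded events, the best candidate thus has expected loss at most $(c+O(\varepsilon))h^\beta$. Nothing is required of the other reports.

Select a candidate by 2.4(ii) with $\varepsilon n$ observations. This adds an expected loss of at most

$$C\sqrt{K/(\varepsilon n)}\le Ch^\beta(\varepsilon s^d)^{-1/2}\le\varepsilon h^\beta.$$

Since $h^\beta\le(nJ)^{-\alpha}$, the proof is complete. ∎

## 4. The main result

### 4.1. Theorem

*Consider model* (1.1) *and any of the three problems in Assumption* 2.2. *Let $c\in(0,\infty)$ be given by* (3.1.2). *The procedures of* 4.2 *use at most $n$ observations and do not depend on the error law. For every probability law $G$ on $\mathbb R$, their reports $\hat x_n$ satisfy*

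$$\lim_{n\to\infty}n^\alpha\sup_f\mathrm E\,\ell(f,\hat x_n)=\lim_{n\to\infty}n^\alpha M_n(G)=c\,I(G)^{-\alpha},$$

*where the right side is zero if $I(G)=\infty$. The constant depends only on $d$ in* (C), *and only on $d$ and $\beta$ in* (H). *In* (S) *it is $L^{2/k}$ times a number depending only on $d$ and $k$.*

### 4.2. The procedure

First fix $p$, a small $\varepsilon$ and a large $A\ge1$.

(i) *A reserve point.* Find $z$ by 2.6, using $\varepsilon n$ observations.

(ii) *The main point.* Find $x$ by 3.6, with truncation level $4A^2$.

(iii) *A check.* In (C) and (H), estimate $f(x)-f(z)$ by 2.4(i) with $\varepsilon n$ observations, and accept $x$ if the estimate is at most $An^{-\alpha}$. In (S), accept $x$ if $|x-z|\le An^{-\alpha/2}$. Report $x$ if it is accepted, and $z$ otherwise.

(iv) *The parameters.* Run these steps with $\lfloor n/(1+3\varepsilon)\rfloor$ in place of $n$. Let $p$ increase with $n$, and choose $\varepsilon$ and $A$ as specified in the proof.

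PROOF OF THEOREM 4.1. We first analyze steps (i)–(iii). Put $U=n^\alpha\ell(f,x)$.

In (C) and (H), let $V$ be $n^\alpha$ times the sum of $\ell(f,z)$ and the absolute error of the estimate in (iii). Since $\alpha\le1/2$, $V$ is bounded in $L^2$, independently of $A$. Suppose $V\le A$. Acceptance then implies $U\le2A$, and rejection implies $\ell(f,z)\le\ell(f,x)$. If $V>A$, the normalized loss is at most $A+V\le2V$. In all cases it is at most

$$\min(U,4A^2)+2V\,1_{\{V>A\}}.$$

In (S), put $V=n^{\alpha/2}|z-\theta|$, which is bounded in $L^4$. We have $\mu_1|y-\theta|\le|\nabla f(y)|\le|y-\theta|$ for all $y$. Suppose $V\le\mu_1A/2$. Acceptance then implies $U\le4A^2$, and rejection implies $U\ge(\mu_1A/2)^2\ge n^\alpha\ell(f,z)$. The normalized loss never exceeds $(A+V)^2$, so it is at most

$$\min(U,4A^2)+CV^2\,1_{\{V>\mu_1A/2\}}.$$

In each case, given $p$ and $\varepsilon$, choose $A$ so that the last term has expectation at most $\varepsilon$. Theorem 3.6 bounds the first term. Now choose $\varepsilon$ small in terms of $p$, and reduce $n$ as in (iv). We obtain an integer $n_p$ and procedures with at most $n$ observations such that

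$$n^\alpha\sup_f\mathrm E\,\ell(f,\hat x_n)\le c\,J_p(G)^{-\alpha}+1/p\qquad\text{for all }n\ge n_p,\ G\in\mathcal G_p. \tag{4.2.1}$$

The integers $n_p$ do not depend on $G$. Make them strictly increasing, and use the $p$th procedure when $n_p\le n<n_{p+1}$.

Every $G$ eventually belongs to $\mathcal G_p$. By (2.3.1), the upper limit of the left side of (4.2.1) is thus at most $cI(G)^{-\alpha}$. That left side is at least $n^\alpha M_n(G)$. If $I(G)<\infty$, Theorem 3.5 supplies the matching lower limit. If $I(G)=\infty$, both sequences tend to zero. The statements about $c$ follow from its definition in 3.1. ∎

### 4.3. Remark

The dimension, the class and the horizon $n$ are given, and the convergence is not asserted to be uniform over all $G$. The construction uses nearly minimax normal procedures and nets whose size grows rapidly with $d$, so no claim of computational efficiency is made. The numerical values of $c$ are not determined here. When $I(G)=\infty$, the theorem gives risk $o(n^{-\alpha})$ but not its exact order.
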